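# The Gap Between Continuous and Discrete Budgeted Uncertainty in Scheduling with Start-Time Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage robust single-machine scheduling in which the order of the activities is fixed first and their start times are chosen once the costs are known. This problem has a compact formulation under continuous budgeted uncertainty, while the discrete version is much harder to solve in practice. We ask how much is lost by using the continuous model in place of the discrete one. We show that the worst-case ratio is governed by the budget $\Gamma$ and the slack $S$, the number of slots for which the machine may idle. The ratio is unbounded if $\Gamma\le S$. For $\Gamma>S\ge2$, it equals $1+\Theta(S/\sqrt{\Gamma}+S^2/\Gamma)$, however many activities there are. The two models thus become interchangeable exactly when the budget is large compared to the square of the slack. For $S=1$, the ratio is $1+(2+o(1))\ln\Gamma/\Gamma$. The same ratio is the exact approximation guarantee of the order returned by the compact formulation, and no retuning of the continuous budget improves it.

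**Keywords:** machine scheduling; two-stage robust optimization; budgeted uncertainty; integrality gap; approximation guarantees

## 1 Introduction

In many planning problems, the cost of an activity depends on when it is carried out. Electricity tariffs, wages and congestion charges change over time, and they are often unknown when a plan is made. A planner can protect against this by leaving some idle time in the plan, so that activities can later be moved away from expensive periods.

Rodríguez-Ballesteros et al. (2026) model this situation as a two-stage robust problem on a single machine. The planner commits to an order of the activities, an adversary raises some of the start-time dependent costs, and the planner then picks start times that respect the order. As in Bertsimas and Sim (2004), the adversary has a budget $\Gamma$. A discrete adversary raises at most $\Gamma$ coefficients to their upper bounds, whereas a continuous adversary may split the budget fractionally.

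For the continuous case, Rodríguez-Ballesteros et al. derive a compact mixed-integer program. For the discrete case, they use scenario generation, which reaches its limits at about 15 activities. In the largest setting where they compare the two methods, the orders from the compact program are on average slightly better *against the discrete adversary* than those that the discrete method finds within its time limit.

This observation leads to our question: when is it safe to solve the continuous model although the uncertainty is discrete? For general two-stage problems there is no guarantee, however large the budget is (see Section 2.2). The scheduling problem has a special feature, however. Idle time that is used to avoid one expensive slot is no longer available to later activities. We show that this feature alone bounds the gap between the two adversaries, and we determine the size of the gap.

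Earlier comparisons of the two uncertainty sets mostly concern complexity; see Chassein et al. (2018) and Goerigk et al. (2026) for selection problems, and Goerigk et al. (2022) for the polynomial hierarchy. Known approximation bounds typically keep the uncertainty set fixed and restrict the recourse, for example to static solutions (Bertsimas and Goyal, 2010), affine policies (El Housni and Goyal, 2021), or a few prepared solutions (Buchheim and Kurtz, 2017; Kurtz, 2024). The effect of randomization has been studied for min-max regret by Mastin et al. (2015) and for flow interdiction by Bertsimas et al. (2016).

For a fixed order, the adversarial problem is a shortest path interdiction problem on a directed grid. Continuous interdiction goes back to Fulkerson and Harding (1977). The discrete version was studied by Israeli and Wood (2002), and Pan and Schild (2013) prove its strong NP-hardness on directed planar graphs. Baier et al. (2010) give large integrality gaps for the related length-bounded cut problem. Our rounding method uses two standard tools: level sets of shortest path distances, and the sparsity of basic solutions of linear programs (see, e.g., Lenstra et al., 1990). We are not aware of an earlier bound on the gap considered here.

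Our contributions are as follows. First, we show that the optimal second-stage cost can be certified up to a factor $1-\varepsilon$ by $O(S^2/\varepsilon)$ linear inequalities, where $S$ is the slack. This gives a method for rounding continuous attacks, which applies to all attack types proposed by Rodríguez-Ballesteros et al. (2026). Second, we construct matching instances, so that the ratio between the two adversaries is $1+\Theta(S/\sqrt\Gamma+S^2/\Gamma)$ for all $\Gamma>S\ge2$. Third, we show that a single idle slot leads to a different rate, and we determine it including the leading constant. Finally, we prove that this ratio is exactly the worst-case loss from implementing the order of the compact formulation, even if its budget may be tuned to the instance.

Section 2 defines the problem and states the main result. Section 3 develops the upper bounds. Section 4 presents the worst-case instances and the consequences for the compact formulation. We conclude in Section 5.

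## 2 Problem description

We first describe the schedules of a fixed order as paths through a table. We then introduce the two adversaries and the ratio between them.

### 2.1 Nominal problem and slack

We are given a set $J$ of $n$ activities with positive integer durations $d_j$, and a time horizon $\mathcal T=\{0,\dots,T-1\}$. Starting activity $j$ at time $t$ costs $c_{jt}\ge0$. Activities are processed one at a time and without preemption. Each must start within $\mathcal T$, but the last one may finish later. For an order $\mathbf y$ of the activities, let $f_{\mathbf y}(\mathbf c)$ be the minimum total cost of a schedule that follows $\mathbf y$.

Suppose that $\mathbf y$ lists the activities as $j_1,\dots,j_n$. The earliest start time of $j_i$ is $t_i=\sum_{k<i}d_{j_k}$, and the *slack* of the order is
$$S(\mathbf y)=T-1-t_n .$$
Orders with negative slack admit no schedule and are disregarded. Writing the start time of $j_i$ as $t_i+\sigma_i$, the schedules that follow $\mathbf y$ correspond to the integer vectors with
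$$0\le\sigma_1\le\sigma_2\le\dots\le\sigma_n\le S(\mathbf y).$$

We arrange the costs in a *table* with rows $1,\dots,n$ and columns $0,\dots,S(\mathbf y)$. Cell $(i,s)$ has cost $\mathbf c[i,s]=c_{j_i,t_i+s}$, and $\mathbf c[P]$ denotes the total cost of a set $P$ of cells. A schedule is then a *path*: it takes one cell from each row and never moves to the left.

Every table with $n$ rows and $S+1$ columns arises in this way. Indeed, let all durations be $S+1$ and let $T=n(S+1)$. Then every order has slack $S$, and the activity in position $i$ starts in the block
$$\mathcal T_i=\{(i-1)(S+1),\dots,i(S+1)-1\}.$$
We call such an instance a *block instance*.

### 2.2 Robust setting

Let $\underline{\mathbf c}\ge0$ be the nominal costs. There is a finite set $E$ of *attacks*, each with a matrix $\hat{\mathbf c}^e\ge0$ of cost increases. For $\delta\in[0,1]^E$, we write
$$\mathbf c^\delta=\underline{\mathbf c}+\sum_{e\in E}\delta_e\hat{\mathbf c}^e,\qquad |\delta|=\sum_{e\in E}\delta_e .$$
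We assume that, in any given schedule, each attack raises the cost of at most one activity.

In the *base model*, $E=J\times\mathcal T$, and attack $(j,t)$ raises only $c_{jt}$, by a deviation $\hat c_{jt}$. Rodríguez-Ballesteros et al. (2026) also propose attacks on a time slot, attacks on an activity, and execution-time dependent versions of these. All of them, and their combinations, satisfy our assumption. In a block instance, distinct cells of a table belong to distinct time slots. Hence, attacks on start-time slots and attacks of the base model are the same there.

For a budget $B\ge0$, the continuous and the discrete value of an order are
$$C_B(\mathbf y)=\max_{\delta\in[0,1]^E,\ |\delta|\le B}f_{\mathbf y}(\mathbf c^\delta),\qquad D_B(\mathbf y)=\max_{z\in\{0,1\}^E,\ |z|\le B}f_{\mathbf y}(\mathbf c^z).$$
Given an integer $\Gamma\ge1$, the compact formulation minimizes $C_\Gamma$ over all orders, and the discrete problem is to minimize $D_\Gamma$. Clearly, $D_B\le C_B$. Moreover, $\mathbf c^{\lambda\delta}\ge\lambda\mathbf c^\delta$ for $\lambda\in[0,1]$, and hence
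$$C_{\lambda B}(\mathbf y)\ge\lambda\,C_B(\mathbf y).\tag{1}$$

We study the ratio
$$\rho(S,\Gamma)=\sup\frac{C_\Gamma(\mathbf y)}{D_\Gamma(\mathbf y)},$$
where the supremum is over all instances of the base model and all orders with slack at most $S$. We read $0/0$ as $1$, and $a/0$ as $\infty$ for $a>0$.

It is not obvious that this ratio is ever finite. Consider a table with two columns in which every left cell has nominal cost $1$ and no deviation, while every right cell has nominal cost $0$ and deviation $n$. Suppose that the planner could choose freely in each row, as in representative selection. A continuous budget of $1$ would then force cost $n$, while $\Gamma$ discrete attacks would force cost at most $\Gamma$. Any bound that is independent of $n$ must therefore use the fact that paths never move to the left.

**Theorem 1.** *Let $S\ge0$ and $\Gamma\ge1$ be integers.*

*(a) We have $\rho(0,\Gamma)=1$. If $\Gamma\le S$, then $\rho(S,\Gamma)=\infty$.*

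*(b) If $\Gamma>S\ge2$, then*
$$1+\frac{S}{4\sqrt\Gamma}+\frac{S^2}{32\,\Gamma}\ \le\ \rho(S,\Gamma)\ \le\ 1+\frac{3(S+1)}{\sqrt\Gamma}+\frac{8(S+1)^2}{\Gamma}.$$

*(c) As $\Gamma\to\infty$, we have $\rho(1,\Gamma)=1+(2+o(1))\ln\Gamma/\Gamma$.*

Part (a) is elementary. Without slack, there is only one path, so $f_{\mathbf y}(\mathbf c^\delta)$ is affine in $\delta$ and is maximized at a binary vector. For $\Gamma\le S$, take one activity with $S+1$ possible start times, each with nominal cost $0$ and deviation $1$. Then $C_\Gamma=\Gamma/(S+1)$ and $D_\Gamma=0$. Part (b) follows from Corollary 6 and Theorem 9 below, and part (c) from Theorems 7 and 10.

In particular, let $S\ge2$ and $0<\varepsilon\le1$. Then $\rho(S,\Gamma)\le1+\varepsilon$ holds if $\Gamma\ge25(S+1)^2/\varepsilon^2$, and it fails if $\Gamma<S^2/(16\varepsilon^2)$.

## 3 Proposed methodology

In this section, we construct discrete attacks that come close to the continuous value. We begin with a general rounding method. We then treat budgets that barely exceed the slack, and finally the case of one idle slot. Throughout, the order $\mathbf y$ is fixed and omitted from the notation, and $S=S(\mathbf y)$. Sections 3.1 and 3.2 apply to every attack model of Section 2.2.

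### 3.1 Rounding continuous attacks

The following result compares the two adversaries when the discrete one receives some additional attacks. Their number depends neither on $n$ nor on the original budget.

**Theorem 2.** *For all integers $B\ge0$ and $K\ge1$,*
$$D_{B+K(S+1)-1}\ \ge\ \frac{K}{K+S}\,C_B .$$

The proof rests on a lemma that replaces the set of all paths by few linear functions. The idea is to cut $K$ pieces out of each column and to shift them by one step from each column to the next. The shift ensures that every path contains $K$ whole pieces.

**Lemma 3.** *Let $\mathbf c\ge0$ and $K\ge1$. There are linear functions $L_{k,s}$ with nonnegative coefficients, for $k\in\{1,\dots,K\}$ and $s\in\{0,\dots,S\}$, such that*

*(i) $L_{k,s}(\mathbf c)\ge f(\mathbf c)/(K+S)$ for all $k$ and $s$, and*

*(ii) $f(\mathbf c')\ge K\cdot\min_{k,s}L_{k,s}(\mathbf c')$ for every cost matrix $\mathbf c'\ge0$.*

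*Proof.* Let $V=f(\mathbf c)$ and $\theta=V/(K+S)$. If $V=0$, the zero functions suffice, so let $V>0$. Set $\pi(0,s)=0$ and, for $i\ge1$,
$$\pi(i,s)=\min\Big\{V,\ \min_{0\le\sigma_1\le\dots\le\sigma_i\le s}\ \sum_{l=1}^i\mathbf c[l,\sigma_l]\Big\}.$$
Then $\pi(n,s)=V$, and $\pi(i,s)$ is nonincreasing in $s$. Deleting the last cell of a partial path, or appending the cell $(i,s)$ to one, shows that
$$0\le\pi(i,s)-\pi(i-1,s)\le\mathbf c[i,s].$$
Hence, for each column $s$, the possibly empty intervals $I_{i,s}=(\pi(i-1,s),\pi(i,s)]$ partition $(0,V]$, and their lengths satisfy $|I_{i,s}|\le\mathbf c[i,s]$.

Define the windows $W_{k,s}=((k+s-1)\theta,(k+s)\theta]\subseteq(0,V]$, and let
$$\omega_{k,s}(i)=\frac{|I_{i,s}\cap W_{k,s}|}{|I_{i,s}|},\qquad L_{k,s}(\mathbf c')=\sum_{i=1}^n\omega_{k,s}(i)\,\mathbf c'[i,s],$$
where $\omega_{k,s}(i)=0$ if $I_{i,s}$ is empty. Then $L_{k,s}(\mathbf c)\ge\sum_i|I_{i,s}\cap W_{k,s}|=\theta$, which proves (i).

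For (ii), fix a path $\sigma$ and an index $k$. Let $n_s$ be the number of rows $i$ with $\sigma_i\le s$, and let $n_{-1}=0$. The path uses column $s$ exactly in the rows $n_{s-1}+1,\dots,n_s$. The intervals of these cells have the union $(\pi(n_{s-1},s),\pi(n_s,s)]$.

Let $s=s(k)$ be the smallest column with $\pi(n_s,s)\ge(k+s)\theta$. It exists because $\pi(n_S,S)=V\ge(k+S)\theta$. If $s=0$, then $\pi(n_{s-1},s)=0\le(k-1)\theta$. If $s>0$, then the minimality of $s$ gives
$$\pi(n_{s-1},s)\le\pi(n_{s-1},s-1)<(k+s-1)\theta .$$
In both cases, $W_{k,s}\subseteq(\pi(n_{s-1},s),\pi(n_s,s)]$. Therefore, every cell with a positive coefficient in $L_{k,s(k)}$ lies on the path.

The windows of one column are disjoint, so $\sum_k\omega_{k,s}(i)\le1$ for every cell $(i,s)$. For $\mathbf c'\ge0$, it follows that
$$\sum_{i=1}^n\mathbf c'[i,\sigma_i]\ \ge\ \sum_{k=1}^KL_{k,s(k)}(\mathbf c')\ \ge\ K\cdot\min_{k,s}L_{k,s}(\mathbf c').$$
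Minimizing over $\sigma$ proves (ii). ∎

*Proof of Theorem 2.* Let $\delta^*$ attain $C_B$. Apply Lemma 3 to $\mathbf c^{\delta^*}$, and consider the linear program
$$\begin{aligned}
\text{minimize}\quad&|\delta|\\
\text{subject to}\quad&L_{k,s}(\mathbf c^\delta)\ge C_B/(K+S),&&\forall k\in\{1,\dots,K\},\ s\in\{0,\dots,S\},\\
&0\le\delta_e\le1,&&\forall e\in E.
\end{aligned}$$
By (i), $\delta^*$ is feasible. Hence, an optimal vertex $\delta$ satisfies $|\delta|\le B$. Apart from the variable bounds, there are $K(S+1)$ constraints, so $\delta$ has at most $K(S+1)$ fractional entries.

Round these entries up to obtain a binary vector $z$. Each entry grows by less than $1$, so $|z|<B+K(S+1)$, and thus $|z|\le B+K(S+1)-1$. As all coefficients are nonnegative, $z$ is still feasible. By (ii), $f(\mathbf c^z)\ge K\,C_B/(K+S)$. ∎

The vector $\delta^*$ can itself be found by linear programming, so $z$ is computed in time polynomial in $K$ and the input size. For $S\ge1$ and $K=\lceil S/\varepsilon\rceil$, the theorem says that $O(S^2/\varepsilon)$ additional attacks recover a fraction $1-\varepsilon$ of the continuous value. To compare equal budgets, we set $B=\Gamma+1-K(S+1)$ and apply (1).

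**Corollary 4.** *For every integer $K\ge1$ with $K(S+1)\le\Gamma$,*
$$D_\Gamma\ \ge\ \frac{K}{K+S}\cdot\frac{\Gamma+1-K(S+1)}{\Gamma}\cdot C_\Gamma .$$

### 3.2 Small budgets and the general upper bound

For $\Gamma=S+1$, Corollary 4 only gives the factor $(S+1)^2$. A greedy argument reduces this to a linear factor.

**Lemma 5.** *If $\Gamma>S$, there is a path whose cost is at most $(3S+1)D_\Gamma$ under every $\delta\in[0,1]^E$ with $|\delta|\le\Gamma$. In particular, $C_\Gamma\le(3S+1)D_\Gamma$.*

*Proof.* Let $q=\lfloor\Gamma/(S+1)\rfloor\ge1$. For a set $P$ of cells, let $\varphi(P)$ be the maximum of $\mathbf c^z[P]$ over all binary $z$ with $|z|\le q$. Allowing fractional $z$ does not change this maximum.

Set $i_0=1$. For $s=0,\dots,S$, let $i_{s+1}$ be the first row $i\ge i_s$ such that the cells in rows $i_s,\dots,i$ of column $s$ have $\varphi$-value greater than $D_\Gamma$. If there is no such row, let $i_{s+1}=n+1$.

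Suppose that $i_{S+1}\le n$, and let $Q_s$ consist of the cells in rows $i_s,\dots,i_{s+1}$ of column $s$. Every path $\sigma$ contains one of these sets. Indeed, take the smallest $s$ with $\sigma_{i_{s+1}}\le s$, which exists because $s=S$ qualifies. Then $\sigma_{i_s}\ge s$, so the path contains $Q_s$. Now choose, for each $s$, at most $q$ attacks that attain $\varphi(Q_s)$. Together, these are at most $\Gamma$ attacks, and they make every path cost more than $D_\Gamma$. This is a contradiction.

Thus, $i_{S+1}=n+1$. Let $P_s$ be the possibly empty set of cells in rows $i_s,\dots,i_{s+1}-1$ of column $s$. These sets form a path, and $\varphi(P_s)\le D_\Gamma$ for all $s$.

Given $\delta$, let $\mu_s$ be its total weight on attacks that raise a cell of $P_s$. Each attack raises at most one cell of the path, so $\sum_s\mu_s\le\Gamma$. Restricting $\delta$ to the attacks counted in $\mu_s$ and dividing by $\max\{1,\mu_s/q\}$ yields a vector of weight at most $q$. Therefore, $\mathbf c^\delta[P_s]\le\max\{1,\mu_s/q\}\,D_\Gamma$.

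If no $\mu_s$ exceeds $q$, these factors sum to $S+1$. Otherwise, at most $S$ of them equal $1$, and the others sum to at most $\Gamma/q$. Since $\Gamma\le q(S+1)+S$, we have $\Gamma/q\le2S+1$. In both cases, the sum is at most $3S+1$. ∎

**Corollary 6.** *Let $\Gamma>S$ and $\tau=(S+1)/\sqrt\Gamma$. Then $C_\Gamma\le(1+3\tau+8\tau^2)\,D_\Gamma$.*

*Proof.* Write $m=S+1$. If $\Gamma<2m$, Lemma 5 gives the factor $3S+1\le4m\le8\tau^2$.

If $2m\le\Gamma\le4m^2$, we apply Corollary 4 with $K=\lfloor\Gamma/(2m)\rfloor$. Then $K\ge\Gamma/(4m)$ and $Km\le\Gamma/2$. The resulting factor is at most $2(1+S/K)\le2+8\tau^2$, which suffices because $\tau\ge1/2$.

If $\Gamma>4m^2$, then $\tau<1/2$, and we take $K=\lfloor\sqrt\Gamma\rfloor\ge S$. Now $S/K\le m/(K+1)\le\tau$ and $Km\le\tau\Gamma$. The factor is at most $(1+\tau)/(1-\tau)\le(1+\tau)(1+2\tau)=1+3\tau+2\tau^2$. ∎

As this bound increases with $S$, it proves the upper bound in Theorem 1(b).

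### 3.3 A single idle slot

If $S=1$, every path consists of a prefix of column $0$ and a suffix of column $1$. In the base model, this allows a more economical rounding.

**Theorem 7.** *In the base model with $S=1$,*
$$D_\Gamma\ge\Big(1-\frac{2\ln\Gamma+4}{\Gamma}\Big)C_\Gamma .$$

We first show how to round one column while almost preserving its prefix sums.

**Lemma 8.** *Let $b\in\mathbb R^n_{\ge0}$, $\delta\in[0,1]^n$ and $0<\theta\le V$. There is $z\in\{0,1\}^n$ with $|z|\le|\delta|+1+\ln(V/\theta)$ such that, for all $k$,*
$$\sum_{i\le k}b_iz_i\ \ge\ \min\Big\{V,\ \sum_{i\le k}b_i\delta_i-\theta\Big\}.\tag{2}$$

*Proof.* We may assume that $\delta_i=0$ whenever $b_i=0$. As long as there are fractional entries $i<i'$ with $b_i\ge b_{i'}$, move weight from $\delta_{i'}$ to $\delta_i$ until one of them is integral. This preserves $|\delta|$ and decreases no prefix sum. Afterwards, copy the integral entries to $z$. It suffices to prove the lemma for the remaining entries, so we may assume that $0<b_1<\dots<b_n$.

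Write $F_k=\sum_{i\le k}b_i\delta_i$ and $Z_k=\sum_{i\le k}b_iz_i$. For $k=1,\dots,n$, set $z_k=1$ if and only if $Z_{k-1}<\min\{V,F_k-\theta\}$. If $z_k=0$, then (2) holds for $k$. If $z_k=1$, then $Z_{k-1}<V$, so induction gives $Z_{k-1}\ge F_{k-1}-\theta$ and hence $Z_k\ge F_k-\theta$. This proves (2).

Let $k_1<\dots<k_q$ be the selected indices, where we may assume that $q\ge2$. Put $\beta_0=\theta$ and $\beta_r=b_{k_r}$. The selection rule gives
$$F_{k_r}>\beta_0+\dots+\beta_{r-1}\quad\text{for all }r,\qquad\text{and}\qquad\beta_{q-1}<V.$$
Consider the step function that equals $1/b_k$ on $(F_{k-1},F_k]$. Its integral is $|\delta|$, and it is at least $1/\beta_r$ on $(0,F_{k_r}]$. Starting at $0$, lay out consecutive intervals of lengths $\beta_0,\dots,\beta_{q-2}$. The $r$-th of them lies in $(0,F_{k_r}]$. Using $x\ge1+\ln x$, we obtain
$$|\delta|\ \ge\ \sum_{r=1}^{q-1}\frac{\beta_{r-1}}{\beta_r}\ \ge\ q-1+\ln\frac{\theta}{\beta_{q-1}}\ \ge\ q-1-\ln\frac V\theta .$$
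As $|z|=q$, the lemma follows. ∎

*Proof of Theorem 7.* Let $V=C_\Gamma$, $\theta=V/\Gamma$ and $\lambda=1-(2+2\ln\Gamma)/\Gamma$. The claim is trivial unless $V>0$ and $\lambda>0$. Let $\delta^*$ attain $C_\Gamma$, and put $\delta=\lambda\delta^*$. Under $\delta$, every path costs at least $\lambda V$.

Apply Lemma 8 to the deviations of column $0$ from top to bottom, and to those of column $1$ from bottom to top. The combined vector $z$ satisfies $|z|\le\lambda\Gamma+2+2\ln\Gamma=\Gamma$. By (2), the cost of any path under $z$ is at least $V$, or at least its cost under $\delta$ minus $2\theta$. Thus, $D_\Gamma\ge\lambda V-2\theta$, as claimed. ∎

## 4 Worst-case analysis

We now show that the bounds of Section 3 have the right order. We first construct tables with a large gap, and then turn them into instances on which the compact formulation selects a poor order. All constructions are in the base model and can be realized as block instances, so they also apply to time-slot attacks.

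We describe a cell by the pair (nominal cost, deviation). A *reserve row* has the cell $(0,1)$ in the last column and the cell $(1,0)$ in every other column. In each scenario, the last column is a cheapest choice in such a row. Hence, $\Gamma$ reserve rows at the end of a table earn the adversary one unit of cost per unit of budget, up to $\Gamma$. Their purpose is to put a price on budget that is spent elsewhere.

### 4.1 Two or more idle slots

In the following construction, the continuous adversary neutralizes many free cells with almost no budget. The discrete adversary has to pay a full unit for each of them.

**Theorem 9.** *Let $S\ge2$, $g=\lfloor S/2\rfloor$ and $H=\lfloor(g+1)^2/4\rfloor$. Then $H\ge S^2/16$ and*
$$\rho(S,\Gamma)\ \ge\ 1+\sqrt{\frac H\Gamma}+\frac{H}{2\Gamma}.$$

*Proof.* As $g\ge1$, we have $H\ge g(g+2)/4\ge(2g+1)^2/16\ge S^2/16$. Let $h=\lceil g/2\rceil$, so that $H=h(g-h+1)$. Fix $w>0$, $\varepsilon\in(0,1)$ and a positive integer $N$.

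The table has the columns $0,\dots,2g$. Its first part consists of $h$ consecutive *strips* of $N$ rows each. In this part, the cells of the even columns are $(w/(hN),0)$, and those of the odd columns are $(0,gw/\varepsilon)$. The second part consists of $\Gamma$ reserve rows.

The continuous adversary puts weight $\varepsilon/(ghN)$ on each of the $ghN$ odd-column cells of the first part. All cells of this part then cost $w/(hN)$. The remaining budget goes to the reserve rows, so
$$C_\Gamma\ge w+\Gamma-\varepsilon .$$

Now consider a discrete scenario with $q$ attacks in the first part, and hence at most $\Gamma-q$ in the reserve rows. Let *box* $(l,k)$ be the set of cells of strip $l$ in column $2k-1$. For $r\in\{0,\dots,g-h\}$, let *diagonal* $r$ consist of the boxes $(l,l+r)$ for $l=1,\dots,h$. The $g-h+1$ diagonals are disjoint. We can therefore fix a diagonal $r$ whose boxes contain $q_1,\dots,q_h$ attacks with
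$$\sum_{l=1}^hq_l\le\frac{q}{g-h+1}=\frac{hq}{H}.$$

The $l$-th box of this diagonal contains a run of at least $(N-q_l)/(q_l+1)\ge N/(q_l+1)-1$ consecutive cells that are not attacked. In strip $l$, let the path use column $2(l+r)-2$ before this run, column $2(l+r)-1$ along it, and column $2(l+r)$ after it. In the reserve rows, it uses column $2g$. This path never moves to the left.

By the Cauchy–Schwarz inequality,
$$\sum_{l=1}^h\frac1{q_l+1}\ \ge\ \frac{h^2}{h+\sum_lq_l}\ \ge\ \frac{hH}{H+q}.$$
The cost of the path in the first part is thus at most
$$w-\frac{w}{hN}\sum_{l=1}^h\Big(\frac N{q_l+1}-1\Big)\ \le\ w-\frac{wH}{H+q}+\frac wN.\tag{3}$$
The reserve rows add at most $\Gamma-q$. Since $(H+q)+wH/(H+q)\ge2\sqrt{wH}$ for every $q$, we obtain
$$D_\Gamma\le\Gamma+(\sqrt w-\sqrt H)^2+w/N .$$

Choose $w=(\sqrt H+\sqrt\Gamma)^2$, and let $\varepsilon\to0$ and $N\to\infty$. This gives $\rho(S,\Gamma)\ge(w+\Gamma)/(2\Gamma)$, which is the claimed bound. ∎

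The construction also shows that the number of additional attacks in Theorem 2 has the right order. Take the first part alone, with $w=1$. Then $C_1=1$, whereas (3) gives $D_q\le q/(H+q)+1/N$. For $S\ge2$ and $0<\eta\le1/2$, recovering a fraction $1-\eta$ of $C_1$ can therefore require $\Omega(S^2/\eta)$ discrete attacks.

### 4.2 A single idle slot

With two columns, a path cannot leave the certain cells and return to them through a third column. A smaller gap remains, which is caused by geometrically growing deviations.

**Theorem 10.** *As $\Gamma\to\infty$, we have $\rho(1,\Gamma)\ge1+(2-o(1))\ln\Gamma/\Gamma$.*

*Proof.* Let $r>1$, and let $p\le\Gamma/2$ be a positive integer. Put $\beta_i=2r^i$ and $W=\beta_0+\dots+\beta_{p-1}$. The table has $2p$ rows labeled $-p,\dots,-1,1,\dots,p$ in this order, followed by $\Gamma$ reserve rows. For $i=1,\dots,p$, the cells are as follows.

| Row | Column 0 | Column 1 |
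|---|---|---|
| $-i$ | $(\beta_{i-1},0)$ | $(0,\beta_i)$ |
| $i$ | $(0,\beta_i)$ | $(\beta_{i-1},0)$ |

The continuous adversary puts weight $1/r$ on each of these $2p$ uncertain cells. Both cells of row $\pm i$ then cost $\beta_{i-1}$. Spending the rest of the budget on the reserve rows gives
$$C_\Gamma\ge2W+\Gamma-2p/r .$$

Consider a discrete scenario. Let $U_+$ and $U_-$ be the sets of indices $i$ for which the uncertain cell in row $i$, respectively $-i$, is not attacked. The path that uses column $0$ exactly in the negative rows costs at most
$$2W+\Gamma-2p+|U_+|+|U_-| .$$
If $U_+$ is nonempty, let $k=\max U_+$. Staying in column $0$ through row $k$ reduces the cost by
$$\sum_{i=1}^k\beta_{i-1}-\sum_{i\le k,\ i\notin U_+}\beta_i\ =\ \beta_0+\sum_{i\in U_+\setminus\{k\}}\beta_i\ \ge\ 2|U_+| .$$
Likewise, if $U_-$ is nonempty, entering column $1$ already in row $-\max U_-$ reduces the cost by at least $2|U_-|$. The best of these paths saves at least $|U_+|+|U_-|$. Hence, $D_\Gamma\le2W+\Gamma-2p$, and
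$$\rho(1,\Gamma)\ge1+\frac{2p(1-1/r)}{2W+\Gamma}.$$

For large $\Gamma$, let $\ell=\ln\Gamma$, $r=1+1/\ell$ and $p=\lfloor\ell(\ell-2\ln\ell)\rfloor$. Then $r^p\le e^{p/\ell}\le\Gamma/\ell^2$, so $W\le2r^p/(r-1)\le2\Gamma/\ell$. The denominator above is therefore $(1+o(1))\Gamma$, and the numerator is $2p/(\ell+1)=(2-o(1))\ell$. ∎

This completes the proof of Theorem 1.

### 4.3 Consequences for the compact formulation

So far, we have compared the two values of a single order. One might hope that the continuous model still ranks orders well when it overestimates their cost, or that a smaller continuous budget corrects the error. In the worst case, neither is true.

**Theorem 11.** *Let $\Gamma>S$, and consider the base model.*

*(a) Suppose that every order has slack at most $S$. If $\mathbf y_C$ minimizes $C_\Gamma$, then*
$$D_\Gamma(\mathbf y_C)\ \le\ C_\Gamma(\mathbf y_C)\ \le\ \rho(S,\Gamma)\,\min_{\mathbf y}D_\Gamma(\mathbf y).$$

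*(b) For every $0<\alpha<\rho(S,\Gamma)$, there is a block instance with slack at most $S$ and an order $\mathbf y'$ that is the unique minimizer of $C_B$ for every real budget $B\ge0$, but satisfies $D_\Gamma(\mathbf y')>\alpha\min_{\mathbf y}D_\Gamma(\mathbf y)$. This part also holds for $\Gamma\le S$.*

*Proof.* For (a), let $\mathbf y_D$ minimize $D_\Gamma$. Then
$$D_\Gamma(\mathbf y_C)\le C_\Gamma(\mathbf y_C)\le C_\Gamma(\mathbf y_D)\le\rho(S,\Gamma)\,D_\Gamma(\mathbf y_D).$$

For (b), take a table with at most $S+1$ columns whose values $C=C_\Gamma$ and $D=D_\Gamma$ satisfy $C>\alpha D$. By appending rows of cells $(0,0)$, we may assume that it has $n\ge\max\{2,\Gamma\}$ rows. Choose $\varepsilon>0$ with $C>\alpha(D+\varepsilon)$, add $\varepsilon$ to all nominal costs of the first row, and call the resulting table $A$. Its discrete value for budget $\Gamma$ is $D+\varepsilon$. By (1) and monotonicity in the budget, its continuous value for budget $B$ is at least $\varepsilon+\min\{B/\Gamma,1\}\,C$.

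Let $A'$ be a table of the same size. It consists of $\Gamma$ reserve rows, with all entries multiplied by $C/\Gamma$, followed by rows of cells $(0,0)$. Its last column is a cheapest path in every scenario. Thus, its continuous value for budget $B$ is exactly $\min\{B/\Gamma,1\}\,C$, and its discrete value for budget $\Gamma$ is $C$.

We now build a block instance with activities $1,\dots,n$. In block $\mathcal T_j$, activity $j$ receives row $j$ of $A$. In block $\mathcal T_{j+1}$, it receives row $j+1$ of $A'$, where $n+1$ is read as $1$. In all other blocks, its cells are $(2C,0)$.

Only two orders put every activity $j$ in position $j$ or $j+1$. One is the identity, whose table is $A$. The other is the cyclic shift $\mathbf y'$, whose table is $A'$. All remaining orders cost at least $2C$ in every scenario. Hence, $\mathbf y'$ is the unique minimizer of $C_B$ for every $B\ge0$, while
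$$D_\Gamma(\mathbf y')=C>\alpha(D+\varepsilon)\ge\alpha\min_{\mathbf y}D_\Gamma(\mathbf y).$$
This proves (b). ∎

Part (b) includes the budgets $B=0$ and $B=nT$. These correspond to the nominal lower-bound and upper-bound models of Rodríguez-Ballesteros et al. (2026), which thus return the same poor order.

The ratio $\rho$ also measures the value of observing the costs. Suppose that the planner draws a schedule at random without seeing the scenario, and that the discrete adversary knows the distribution but not the outcome.

**Corollary 12.** *For a fixed order $\mathbf y$, the smallest worst-case expected cost of such a random schedule is $C_\Gamma(\mathbf y)$. Hence, in the base model with slack at most $S$, the worst-case factor lost by not observing the scenario is exactly $\rho(S,\Gamma)$.*

*Proof.* The expected cost is affine in $\delta$. As $\Gamma$ is an integer, its maximum is the same over binary and over fractional $\delta$ with $|\delta|\le\Gamma$. By the minimax theorem, we may exchange the minimum over distributions with the maximum over fractional $\delta$. The resulting value is $C_\Gamma(\mathbf y)$. A planner who observes the scenario has worst-case cost $D_\Gamma(\mathbf y)$. ∎

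Finally, we return to the experiments of Rodríguez-Ballesteros et al. (2026). Their horizon is $1.2$ times the total duration, and the mean duration is $3$. The slack is therefore about $0.6n$, and the tested budgets are at most $\lceil0.7n\rceil$. For these parameters, $\Gamma$ is at most of the order of $S$, so that $\rho$ is infinite or grows linearly with $S$. Our upper bounds thus do not explain the close agreement observed there. The lower bounds show that no guarantee in terms of slack and budget alone can do so; an explanation has to use further properties of those instances.

## 5 Conclusions

We have determined how well continuous budgeted uncertainty approximates discrete budgeted uncertainty in two-stage scheduling with start-time dependent costs. There is no guarantee as long as the budget does not exceed the slack. For $S\ge2$, the worst-case ratio is of order $S^2/\Gamma$ when $S<\Gamma\le S^2$, and beyond this range it approaches $1$ at the rate $S/\sqrt\Gamma$. With one idle slot, the rate is $2\ln\Gamma/\Gamma$. For tightly packed schedules that face many disruptions, the compact formulation is therefore a provably good replacement for scenario generation.

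Several questions remain. For $S\ge2$, our bounds on $\rho-1$ match only up to constant factors, and the leading constant is open. For $S=1$, the logarithmic upper bound is proved only for the base model. It would also be useful to bound the gap for random costs when both slack and budget grow linearly with the number of activities, since this is the setting of the existing experiments.

## References

Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., and Skutella, M. (2010). Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), Article 4.

Bertsimas, D. and Goyal, V. (2010). On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2), 284–305.

Bertsimas, D., Nasrabadi, E., and Orlin, J. B. (2016). On the power of randomization in network interdiction. *Operations Research Letters*, 44(1), 114–120.

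Bertsimas, D. and Sim, M. (2004). The price of robustness. *Operations Research*, 52(1), 35–53.

Buchheim, C. and Kurtz, J. (2017). Min–max–min robust combinatorial optimization. *Mathematical Programming*, 163, 1–23.

Chassein, A., Goerigk, M., Kasperski, A., and Zieliński, P. (2018). On recoverable and two-stage robust selection problems with budgeted uncertainty. *European Journal of Operational Research*, 265(2), 423–436.

El Housni, O. and Goyal, V. (2021). On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46(2), 674–711.

Fulkerson, D. R. and Harding, G. C. (1977). Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming*, 13, 116–118.

Goerigk, M., Henke, D., and Wulf, L. (2026). The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465.

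Goerigk, M., Lendl, S., and Wulf, L. (2022). On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Israeli, E. and Wood, R. K. (2002). Shortest-path network interdiction. *Networks*, 40(2), 97–111.

Kurtz, J. (2024). Approximation guarantees for min-max-min robust optimization and $k$-adaptability under objective uncertainty. *SIAM Journal on Optimization*, 34(2), 2121–2149.

Lenstra, J. K., Shmoys, D. B., and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 259–271.

Mastin, A., Jaillet, P., and Chin, S. (2015). Randomized minmax regret for combinatorial optimization under uncertainty. In *Proceedings of ISAAC 2015*.

Pan, F. and Schild, A. (2013). Interdiction problems on planar graphs. arXiv:1305.1407.

Rodríguez-Ballesteros, S., Alcaraz, J., Anton-Sanchez, L., Goerigk, M., and Henke, D. (2026). A robust optimization approach for scheduling with uncertain start-time dependent costs. arXiv:2604.15161.
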